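# Delayed-Impact Fairness Guarantees Without Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained from logged data so that, with high confidence, it does not worsen the long-term well-being of any protected group. This guarantee assumes that the world stays fixed during the years it takes to observe that well-being, and Weber et al. (2022) left the changing case open. We introduce ELFIN (Enforcing Long-term Fairness In Nonstationary worlds). In every world, including adversarial ones, ELFIN keeps the cumulative harm to each of $k$ groups below any chosen budget with high probability.

We then determine how much *improvement* is compatible with such a guarantee. Suppose some fixed classifier keeps every group ahead of the incumbent by $\varepsilon$ per person at all times, up to a constant. With one group, nearly all of the total improvement $\varepsilon n$ over $n$ people can be recovered. We prove that with $k\ge2$ groups the best possible total is $n^{\Theta(\varepsilon/\log k)}$. This is one case of a general law, attained by ELFIN and matched by a lower bound, which also locates the amount of change at which the improvement per person vanishes.

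## 1 Introduction

Predictions made in lending, hiring and education affect people for years, and classifiers that satisfy static fairness criteria can harm the groups they are meant to protect (Liu et al., 2018). Weber et al. (2022) showed that this *delayed impact* (DI) can be controlled without a model of how it arises. Their algorithm, ELF, uses the logs of an incumbent classifier to certify that a new classifier leaves no group worse off.

The certificate describes the world that produced the logs. Because impact is slow to appear, the logs are always old. Weber et al. identify this reliance on stationarity as a limitation and leave its removal to future work. *What can be guaranteed when nothing is assumed about how the world changes?*

ELF has two properties: it rarely causes harm, and it finds a fair solution when one exists. We show that both have counterparts in arbitrary worlds. The second comes at an unexpected price, which we determine.

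**Lending example.** A bank wants its loan decisions to raise the savings of two groups, and its classifier may not read group membership. In one period, lending more freely helps the first group and hurts the second. In the next, the reverse holds. A single lending rule may still keep both groups ahead at every date, because each setback uses up only part of an earlier gain. A learner, however, must decide whose gains to put at risk before it knows which period comes next. We show that this costs it a constant factor again and again, and that the factors multiply.

**Contributions.** We prove three results.

1. With high probability, ELFIN never lets the cumulative harm to any group exceed a budget $B>0$, whatever the world does (Theorem 1).
2. If some fixed classifier improves all groups at rate $\varepsilon$, apart from setbacks, ELFIN gives every group a total improvement of order
$$\min\Big\{\varepsilon n,\ B\exp\Big(\Theta\Big(\frac{\varepsilon^2R}{\log k}\Big)\Big)\Big\},$$
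where $R$ is the length of the deployment measured in units of those setbacks (Theorem 2).
3. No algorithm does better, even with full feedback and no delay (Theorem 3).

We also show that the guarantee can be added to a classifier trained by ELF at a vanishing cost in accuracy (Theorem 4).

**Limitations and future work.** We assume a finite model class, whose size enters through its logarithm, and a known bound on the delay. Harm is measured on the people who actually arrive, not on the population that the incumbent would have created. The constants are far from optimized, and we report no experiments. Our lower bounds shift the features over time and let the class grow with $n$. We do not determine the optimal rate when either is held fixed.

## 2 Problem statement

Individuals $t=1,\dots,n$ arrive in order. Individual $t$ has features $X_t$, a label $Y_t$, a sensitive attribute $T_t$, and a delayed impact $I_t(\hat y)\in[0,1]$ for each of finitely many predictions $\hat y$. A *model* $\pi$ predicts $\hat y$ with probability $\pi(x,\hat y)$. We are given an incumbent, or *behavior model*, $\beta$ and a class $\Pi$ of $N$ models.

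There are $k\ge2$ objectives, each with a score $r_{t,j}(\hat y)\ge0$. A DI objective has
$$r_{t,j}(\hat y)=\omega_j\,[\![c_j(X_t,Y_t,T_t)]\!]\,I_t(\hat y),$$
where $c_j$ is a Boolean condition defining a group and $\omega_j$ is a known weight. Taking $\omega_j=1$ counts the group's total impact. If the group's share is fixed, taking $\omega_j=1/\Pr(c_j)$ gives the conditional mean used by ELF. Accuracy can also be an objective, with score $[\![\hat y=Y_t]\!]$.

Step $t$ proceeds as follows, where $d\ge1$ is the delay.

1. The algorithm chooses a model $\pi_t$ using the records of individuals $1,\dots,t-d$.
2. The *world* chooses the distribution $P_t$ of individual $t$. This choice may depend arbitrarily on the past.
3. The individual is drawn from $P_t$, and $\widehat Y_t$ is drawn from $\pi_t(X_t,\cdot)$ with fresh randomness. The record consists of $X_t$, $\widehat Y_t$ and the scores $r_{t,j}(\widehat Y_t)$.

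As in ELF, predictions depend only on features, and impact depends on the prediction and not on which model made it. The *gain* of $\pi$ over the incumbent is
$$\Delta_{t,j}(\pi)=\mathbf E_{P_t}\Big[\sum_{\hat y}\big(\pi(X_t,\hat y)-\beta(X_t,\hat y)\big)\,r_{t,j}(\hat y)\Big].$$
The cumulative gains of a fixed model and of the algorithm are
$$G_j^\pi(t)=\sum_{s\le t}\Delta_{s,j}(\pi),\qquad G_j(t)=\sum_{s\le t}\Delta_{s,j}(\pi_s).$$

Two assumptions hold throughout. They correspond to ELF's boundedness and support assumptions.

**Assumption 1 (Scale).** Scores are at most $r_{\max}$, and $\mathbf E_{P_t}[\max_{\hat y}r_{t,j}(\hat y)]\le1$. In particular, $|\Delta_{t,j}(\pi)|\le1$.

**Assumption 2 (Support).** Every model in $\Pi\cup\{\beta\}$ gives every prediction probability at least $p_{\min}>0$. We write $\kappa=r_{\max}/p_{\min}$.

### 2.1 Algorithmic properties of interest

The world can turn against any model other than $\beta$ at the moment it is deployed. Individual models therefore cannot be certified, and we control the running total instead.

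**Definition 1.** An algorithm is *$(B,\delta)$-fair* if, in every world,
$$\Pr\big(G_j(t)\ge-B\ \text{ for all } j\le k \text{ and } t\le n\big)\ge1-\delta .$$

The budget $B$ covers the whole deployment. It may be smaller than the impact of a single decision.

Always deploying $\beta$ is fair, just as always returning "No Solution Found" is for ELF. We also want the algorithm to help every group when some model does.

**Definition 2.** Let $\varepsilon\in(0,1]$, $z\in[0,1]$ and $Z\ge0$. A model $\pi$ is *$(\varepsilon,z,Z)$-improving* if
$$G^\pi_j(t)-G^\pi_j(s)\ \ge\ \varepsilon(t-s)-(Z+zs)\qquad\text{for all } j \text{ and } 0\le s\le t\le n.$$

Thus $\pi$ helps every group at rate $\varepsilon$, except that a setback beginning at time $s$ may cost up to $Z+zs$. There are three cases to keep in mind.

- In a stationary world, a strictly fair model is improving with $z=Z=0$. ELF's consistency theorem assumes that such a model exists.
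- The case $z=0$ allows setbacks of bounded size, such as seasons.
- The case $z=1$ is equivalent to $G_j^\pi(t)\ge\varepsilon t-Z$ for all $j$ and $t$. It asks only that $\pi$ keep every group ahead at every date.

Let $\hat z=\min\{z,\varepsilon\}$. Our results are expressed through
$$R(t;Z)=\int_0^t\frac{ds}{Z+\hat zs}=\begin{cases}t/Z&\text{if }z=0,\\ \hat z^{-1}\ln(1+\hat zt/Z)&\text{if }z>0.\end{cases}$$

## 3 Methods for enforcing delayed impact in a changing world

### 3.1 Deriving estimates of gain

Like ELF, we use importance sampling:
$$\widehat\Delta_{t,j}(\pi)=\frac{\pi(X_t,\widehat Y_t)-\beta(X_t,\widehat Y_t)}{\pi_t(X_t,\widehat Y_t)}\;r_{t,j}(\widehat Y_t).$$
ELFIN deploys only mixtures of models in $\Pi\cup\{\beta\}$, so $|\widehat\Delta_{t,j}(\pi)|\le\kappa$. Averaging over $\widehat Y_t$ and then over the individual shows that its mean, given the past, $\pi_t$ and $P_t$, is $\Delta_{t,j}(\pi)$.

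### 3.2 Bounds on gain

Divide the individuals into consecutive batches of length
$$\ell=\max\big\{d,\ \lceil128\kappa^2\varepsilon^{-2}\ln(2Nkn/\delta)\rceil\big\}.$$
For a batch $u$, let $\gamma_u(\pi)\in[-1,1]^k$ be the batch average of the gain vector of $\pi$. To form $\hat\gamma_u(\pi)$, average the estimates over the batch, subtract $\varepsilon/8$ from each coordinate, and clip to $[-1,1]$.

**Lemma 1.** With probability at least $1-\delta$, the following event $\mathcal E$ occurs: for every complete batch $u$ and every $\pi\in\Pi$, coordinatewise,
$$\gamma_u(\pi)-\varepsilon/4\le\hat\gamma_u(\pi)\le\gamma_u(\pi).$$

**Proof.** By the Azuma–Hoeffding inequality, a batch average errs by more than $\varepsilon/8$ with probability at most $2\exp(-\ell\varepsilon^2/(128\kappa^2))$. Take a union bound over at most $Nkn$ averages. Clipping preserves both inequalities. ∎

### 3.3 Complete algorithm

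ELFIN runs in epochs. Each epoch risks a fixed stake and ends once every group has gained enough to fund a stake twice as large.

Within an epoch, ELFIN keeps a probability vector $\lambda$ of *prices* on the groups, with higher prices for groups that have gained less. It rates each model by its price-weighted gain *minus a fee of $\varepsilon/2$*. It then applies exponential weights to these ratings, with the incumbent rated zero.

> **Algorithm 1: ELFIN**
>
> **Input:** $\Pi,\beta,B,\delta,\varepsilon,d,\kappa,n$. Set $\zeta=\varepsilon/72$.
>
> **For** epochs $m=0,1,2,\dots$:
>
> 1. Set $b=2^mB/3$, $\ U=\max\{72\ln(2k)/\varepsilon,\ b/\ell\}$, $\ \theta=b/(\ell U)$ and $\eta=(\ln k)/U$.
> 2. Set $A_0=0\in\mathbb R^k$ and $F_{-1}=F_0=0\in\mathbb R^\Pi$.
> 3. **For** batches $u=1,2,\dots$ of this epoch:
>    - Set $w_u(\pi)=e^{\zeta F_{u-2}(\pi)}\big/\big(N+\sum_{\pi'}e^{\zeta F_{u-2}(\pi')}\big)$.
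>    - Deploy $\beta+\theta\sum_\pi w_u(\pi)(\pi-\beta)$ on the next $\ell$ individuals.
>    - **If** $\min_jA_{u-1}(j)\ge7U$, **then** end the epoch.
>
> **When the records of batch $u$ have arrived,** set
> $$\lambda_u(j)\propto e^{-\eta A_{u-1}(j)},\qquad A_u=A_{u-1}+\sum_\pi w_u(\pi)\hat\gamma_u(\pi),$$
> $$F_u(\pi)=F_{u-1}(\pi)+\langle\lambda_u,\hat\gamma_u(\pi)\rangle-\varepsilon/2 .$$

Each epoch has its own $A$, $F$ and $\lambda$. Since $\ell\ge d$, batch $u-1$ has been processed by the end of batch $u$, so every quantity is available when needed. Since $\theta\le1$, the deployed model is a mixture.

The fee is the central device. Prices move only when ELFIN departs from the incumbent, and the fee makes those departures profitable in aggregate. If prices move a great deal, the profit ends the epoch. If they move little, an improving model eventually earns a high rating, and following it ends the epoch. Lemma 4 makes this quantitative.

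## 4 Theoretical results

This section shows that ELFIN is fair, that it improves every group, and that its rate of improvement is optimal. Let $c=10^{-5}$ and $C=2^{20}$.

**Theorem 1 (Fairness guarantee).** For every $B>0$, $\delta\in(0,1)$ and $\varepsilon\in(0,1]$, ELFIN is $(B,\delta)$-fair. **Proof.** See Appendix A.

**Theorem 2 (Improvement guarantee).** In every world, the following holds with probability at least $1-\delta$, simultaneously for all $z$ and $Z$. If some $\pi^\star\in\Pi$ is $(\varepsilon,z,Z)$-improving, then for all $j$ and all $t\le n$,
$$G_j(t)\ \ge\ \min\Big\{\frac{\varepsilon t}{640},\ \frac B2\exp\Big(\frac{c\,\varepsilon^2R(t;\bar Z)}{\ln k}\Big)\Big\}-2B,$$
where $\bar Z=Z+B+\ell(1+\ln N)$. **Proof.** See Appendix B.

ELFIN is not told $z$ or $Z$. The delay, the noise and the size of the class enter only through $\bar Z$, where they act as one more bounded setback.

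**Theorem 3 (Optimality).** Let $k\ge2$, $\varepsilon\le1/128$, $z\in[0,1]$, $Z\ge1$, $B>0$, $\delta\le1/4$ and $n\ge1$. There are a class $\Pi$ and a finite family of worlds, each with an $(\varepsilon,z,Z)$-improving model in $\Pi$, with the following property. For every algorithm that is $(B,\delta)$-fair on this family, there is a world in the family in which, with probability at least $1/2$,
$$\min_jG_j(n)\ \le\ \min\Big\{2\varepsilon n,\ CB\exp\Big(\frac{C\,\varepsilon^2R(n;Z)}{\ln k}\Big)\Big\}.$$
The worlds do not react to the algorithm, and their groups are disjoint with fixed shares. Moreover, $\kappa\le4k$ and $\log_2N\le1+2\varepsilon^{-2}\ln k\,\ln(2+n/B)$. The bound holds even if the algorithm may deploy any model and is told $P_t$ before choosing $\pi_t$. **Proof.** See Appendix C.

If $Z\ge B+\ell(1+\ln N)$, then $R(n;\bar Z)\ge R(n;Z)/2$. The two bounds then differ only in their numerical constants and the additive $2B$.

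## 5 Analytical evaluation

We apply these results to three questions. **RQ1:** How much change can be tolerated before the improvement per person vanishes? **RQ2:** What causes it to vanish? **RQ3:** What does the guarantee cost in accuracy if the world does not change?

**RQ1: The growth exponent.** Substituting the formula for $R$ into Theorems 2 and 3 gives the following. Here $\bar Z$ is polylogarithmic in $n$.

**Corollary 1.** Fix $k,\varepsilon,Z,B,\delta$ as in Theorem 3, and fix $z>0$, $d$ and $\kappa\ge4k$. Let $n\to\infty$, allowing all classes with $\ln N\le(\ln n)^2$. Define
$$\alpha=\frac{\varepsilon^2}{\min\{z,\varepsilon\}\,\ln k}.$$
Consider the largest gain that a $(B,\delta)$-fair algorithm can guarantee to every group, with probability $1-\delta$, whenever an $(\varepsilon,z,Z)$-improving model exists. It lies between
$$n^{\min\{1,\,c\alpha\}-o(1)}\qquad\text{and}\qquad n^{\min\{1,\,C\alpha\}+o(1)}.$$
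If $c\alpha>1$, it is $\Theta(\varepsilon n)$.

For small $\varepsilon$, the regimes are as follows.

| Relative size of setbacks | Optimal total gain |
|---|---|
| $z\ll\varepsilon^2/\log k$ | $\Theta(\varepsilon n)$ |
| $\varepsilon^2/\log k\ll z\le\varepsilon$ | $n^{\Theta(\varepsilon^2/(z\log k))}$ |
| $\varepsilon\le z\le1$ | $n^{\Theta(\varepsilon/\log k)}$ |

*The critical size of setbacks is of order $\varepsilon^2/\log k$ times the elapsed time. Beyond it, every group can still be helped, but only sublinearly.*

**RQ2: Competition between objectives.** The loss appears with two groups and moderate constants.

**Proposition 1.** Let $Z,J\ge1$ be integers, $n=13Z(3^J-1)$ and $\delta\le1/4$. There are $2^J$ models and $2^J$ worlds, with two equally likely groups, such that each world has a $(1/100,1,Z)$-improving model. For every algorithm that is $(B,\delta)$-fair on these worlds, there is one in which, with probability at least $1/2$,
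$$\min_jG_j(n)\le4B\,(n/Z)^{0.84}.$$
This holds even if the algorithm is told $P_t$ in advance. It also holds when the two objectives are accuracy and the DI of a single group. **Proof.** See Appendix C.

Taking $Z=\lceil B\rceil$ shows that any budget $B=o(n)$ yields a gain of only $o(n)$. In particular, no algorithm can ensure $G_j(t)\ge c't-o(n)$ for both groups and all $t\le n$, for any constant $c'>0$.

A single objective behaves differently. With full feedback and no delay, Even-Dar et al. (2008) achieve $O(1)$ regret to a fixed baseline together with $\tilde O(\sqrt{n\log N})$ regret to the best of $N$ experts. This gives a gain of $\varepsilon n-Z-\tilde O(\sqrt{n\log N})$ for every $z$. If models could read $T_t$ in the two-group worlds of Proposition 1, one copy of their algorithm per group would give both groups that gain.

*The loss arises when one prediction must serve competing objectives. Hiding the sensitive attribute can cost a polynomial factor, even though the improving model never uses it.*

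**RQ3: The cost in accuracy.** Let $\pi^\circ$ be any model that obeys the probability floor of Assumption 2, such as an accurate model returned by ELF. Put $H=\kappa\sqrt{2n\ln(2k/\delta)}$ and proceed in three stages.

1. Run ELFIN until it reaches an epoch $m$ with $(2^m-2)B\ge2H+d$.
2. Deploy $\pi^\circ$ as long as, for every $j$, the available estimates $\widehat\Delta_{t,j}(\pi^\circ)$ from this stage sum to at least $-H$.
3. If that check ever fails, deploy $\beta$ from then on.

**Theorem 4.** This procedure is $(B,2\delta)$-fair. Suppose also that the world is stationary, that some model in $\Pi$ has gain at least $\varepsilon$ on every objective, and that $\pi^\circ$ has nonnegative gain on every objective. Then, with probability at least $1-2\delta$, the model $\pi^\circ$ makes all but
$$O\Big(\frac H\varepsilon+\frac{(B+\ell(1+\ln N))\ln k}{\varepsilon^2}\,\ln\Big(2+\frac{H+d}B\Big)\Big)$$
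of the predictions. **Proof.** See Appendix D.

*With the other parameters fixed, protection against arbitrary change costs $O(n^{-1/2})$ in average accuracy when no change occurs.*

## 6 Related work

Liu et al. (2018) introduced delayed impact, and Weber et al. (2022) enforced it from data within the Seldonian framework of Thomas et al. (2019). Seldonian guarantees have been extended to structured forms of change: Chandak et al. (2020) treat smoothly varying performance, and Giguere et al. (2022) treat shifts in demographic proportions. Theorem 1 places no restriction on the change.

The closest positive results concern a single objective. Even-Dar et al. (2008) combine constant regret to a baseline with sublinear regret to the best expert. Müller et al. (2025) extend this to bandit feedback, and Hu et al. (2026) to delayed bandit feedback. Our doubling stakes follow the phased scheme of Even-Dar et al. Proposition 1 shows that the guarantees in this line of work do not extend to two objectives, even up to a constant factor.

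Blum and Lykouris (2020) obtain sublinear regret on overlapping groups when the learner sees group membership. Blum et al. (2018) study whether static fairness survives the online combination of fair experts.

In constrained online learning, Mannor et al. (2009) show that one cannot in general match the best action that is feasible only on average. Positive results require feasibility on every short window (Liakopoulos et al., 2019), or obtain a constant fraction of the optimum when some strategy is strictly feasible in every round (Castiglioni et al., 2022). For nonnegative vector costs, Kesselheim and Singla (2020) obtain logarithmic competitive ratios. Our gains have both signs, and no model need be fair in any given round. To our knowledge, neither side of the resulting power law was known.

Pairing a smooth minimum or maximum with a regret minimizer is standard in that literature, and our regret minimizer is Hedge (Freund and Schapire, 1997). The price vector is that of Hanson's (2003) logarithmic market maker. The lower bound uses the principle that trading at martingale prices creates no expected value (Harrison and Kreps, 1979). The new ingredients are the use of a fee to bound the length of an epoch and the lower-bound constructions.

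## A Proof of Theorem 1

Fix an epoch. Let $v_u=\sum_\pi w_u(\pi)\le1$ and $V_u=\sum_{i\le u}v_i$. We will use
$$|A_u(j)-A_{u-1}(j)|\le v_u,\qquad U\ge1/\zeta\ge72,\qquad \eta\le\varepsilon/72 .$$
The first lemma is deterministic.

**Lemma 2.** For every complete batch $u$ of the epoch and every $\pi\in\Pi$,
$$\max\Big\{0,\ F_u(\pi)-\frac{\ln N}\zeta\Big\}+\frac\varepsilon4V_u\ \le\ \min_jA_u(j)+2U.$$

**Proof.** Let $f_i=F_i-F_{i-1}$, so that $|f_i|\le3/2$, and let $W_i=N+\sum_\pi e^{\zeta F_i(\pi)}$. From one batch to the next, the numerator and denominator of $w_i(\pi)$ each change by a factor of at most $e^{3\zeta/2}$. Hence $|w_{i+1}(\pi)-w_i(\pi)|\le4\zeta w_i(\pi)$.

Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\begin{aligned}\ln\frac{W_i}{W_{i-1}}&\le\sum_\pi w_{i+1}(\pi)\big(\zeta f_i(\pi)+\zeta^2f_i(\pi)^2\big)\\&\le\zeta\sum_\pi w_i(\pi)f_i(\pi)+9\zeta^2v_i\\&=\zeta\Big(\langle\lambda_i,A_i-A_{i-1}\rangle-\frac{3\varepsilon}8v_i\Big).\end{aligned}$$
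We have $W_0=2N$, $W_u\ge\max\{N,e^{\zeta F_u(\pi)}\}$ and $(\ln2)/\zeta\le U$. Summing over $i$ therefore gives
$$\max\Big\{0,F_u(\pi)-\frac{\ln N}\zeta\Big\}-U\ \le\ \sum_{i\le u}\langle\lambda_i,A_i-A_{i-1}\rangle-\frac{3\varepsilon}8V_u.\tag{1}$$

Next let $\Psi_i=-\eta^{-1}\ln\big(\frac1k\sum_je^{-\eta A_i(j)}\big)$. Then $\Psi_0=0$ and $\Psi_u\le\min_jA_u(j)+U$. The same bound on $e^x$ gives
$$\Psi_i-\Psi_{i-1}=-\frac1\eta\ln\sum_j\lambda_i(j)e^{-\eta(A_i(j)-A_{i-1}(j))}\ \ge\ \langle\lambda_i,A_i-A_{i-1}\rangle-\eta v_i^2 .$$
So the sum in (1) is at most $\min_jA_u(j)+U+\frac\varepsilon8V_u$, and the lemma follows. ∎

**Lemma 3.** On $\mathcal E$, at the start of epoch $m$ and throughout it, $G_j(t)\ge(2^m-2)B$ for every $j$.

**Proof.** On $\mathcal E$, a complete batch $u$ adds at least $\ell\theta\,(A_u(j)-A_{u-1}(j))$ to $G_j$. Any part of a batch adds at least $-\ell\theta$. Recall that $\ell\theta U=2^mB/3$.

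Lemma 2 gives $A_u(j)\ge-2U$. At every moment, the contribution of epoch $m$ is therefore at least $-\ell\theta(2U+1)\ge-2^mB$.

If the epoch ends after batch $u$, then $A_u(j)\ge7U-1\ge6U$, so its total contribution is at least $2^{m+1}B$. Epochs $0,\dots,m-1$ thus contribute at least $(2^{m+1}-2)B$ together. Adding the two bounds proves the lemma. ∎

Since $(2^m-2)B\ge-B$, Lemmas 1 and 3 prove Theorem 1. ∎

## B Proof of Theorem 2

Work on $\mathcal E$, and let $\pi^\star$ be $(\varepsilon,z,Z)$-improving. Let $\tau_m$ be the number of individuals before epoch $m$. Define
$$\Lambda=\frac{\ln k}{\varepsilon^2},\qquad K=12000\,\Lambda,\qquad\chi=K\hat z,\qquad E_m=\frac{32\cdot2^mB}\varepsilon+K\bar Z .$$
Note that $2\varepsilon\Lambda\ge1$.

We use the discrete Grönwall inequality: if $a,c_i\ge0$ and $x_u\le a+\sum_{i<u}c_ix_i$ for all $u$, then $x_u\le a\exp(\sum_{i<u}c_i)$.

**Lemma 4 (Length of an epoch).** Every individual $t$ in epoch $m$ satisfies $t\le e^\chi(\tau_m+E_m)$.

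**Proof.** Let $u\ge1$ be a complete batch of the epoch. If $u\ge2$, the epoch did not end after batch $u-1$, so $\min_jA_{u-2}(j)<7U$. In all cases, $\min_jA_u(j)\le7U+2\le8U$. Lemma 2 now gives
$$\eta V_u\le40\,\varepsilon\Lambda,\qquad F_u(\pi^\star)\le Q:=10U+\frac{\ln N}\zeta.\tag{2}$$
From the definitions of $U$ and $\zeta$,
$$\ell Q\le4\cdot2^mB+1440\,\varepsilon\Lambda\,\ell(1+\ln N).\tag{3}$$
In one batch, each price changes by a factor of at most $e^{2\eta v_i}$, so
$$(1-2\eta v_i)\lambda_i\le\lambda_{i+1}\le(1+3\eta v_i)\lambda_i.\tag{4}$$
Write $\hat\gamma_i=\hat\gamma_i(\pi^\star)$ and $y=(Z+z\tau_m)/\ell$. Definition 2 and the event $\mathcal E$ give, coordinatewise,
$$\sum_{i<i'\le u}\hat\gamma_{i'}\ \ge\ \frac{3\varepsilon}4(u-i)-y-zi\qquad(0\le i\le u).\tag{5}$$

We now bound $u$ in two cases. We then use $t\le\tau_m+\ell+\ell u$, where $u$ is the number of batches of the epoch completed by time $t$. The bounds are trivial if $u=0$.

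*Case 1: $z\le\varepsilon/8$.* Define the current setback of each group,
$$D_u(j)=\max_{0\le i\le u}\ \sum_{i<i'\le u}\Big(\frac{3\varepsilon}4-\hat\gamma_{i'}(j)\Big).$$
Then $D_0=0$, and $0\le D_u\le y+zu$ by (5). Also $D_i\ge D_{i-1}+\frac{3\varepsilon}4-\hat\gamma_i$, so
$$f_i(\pi^\star)\ge\frac\varepsilon4-\langle\lambda_i,D_i-D_{i-1}\rangle .$$
Sum by parts and apply (2) and (4):
$$\begin{aligned}Q&\ge\frac{\varepsilon u}4-\langle\lambda_u,D_u\rangle-\sum_{i<u}\langle\lambda_i-\lambda_{i+1},D_i\rangle\\&\ge\frac{\varepsilon u}4-(y+zu)-2\eta\sum_{i<u}v_i(y+zi).\end{aligned}$$
Since $z\le\varepsilon/8$ and $1+2\eta V_u\le82\varepsilon\Lambda$, this rearranges to
$$u\le\frac{8Q}\varepsilon+656\Lambda y+\frac{16z\eta}\varepsilon\sum_{i<u}v_i\,i .$$
Grönwall's inequality and (2) give $u\le(8Q/\varepsilon+656\Lambda y)\,e^{640z\Lambda}$. By (3) and $\ell\le2\Lambda\ell$,
$$t\le e^{640z\Lambda}\big((1+656z\Lambda)\tau_m+E_m\big)\le e^{\chi}(\tau_m+E_m).$$

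*Case 2: $z>\varepsilon/8$.* Let $S_u=y\mathbf 1+\sum_{i\le u}\hat\gamma_i$. By (5), every coordinate of $S_u$ is at least $3\varepsilon u/4$. The same is therefore true of its value at current prices, $M_u=\langle\lambda_u,S_u\rangle$.

Sum by parts and apply (2) and (4):
$$\begin{aligned}M_u&=y+\sum_{i\le u}\langle\lambda_i,\hat\gamma_i\rangle+\sum_{i<u}\langle\lambda_{i+1}-\lambda_i,S_i\rangle\\&\le y+Q+\frac{\varepsilon u}2+3\eta\sum_{i<u}v_iM_i.\end{aligned}$$
Since $\varepsilon u/2\le\frac23M_u$, we obtain $M_u\le3(y+Q)+9\eta\sum_{i<u}v_iM_i$. Grönwall's inequality gives
$$u\le\frac{4M_u}{3\varepsilon}\le\frac4\varepsilon(y+Q)\,e^{360\varepsilon\Lambda}.$$
By (3) and $z\le1$, we have $\ell(y+Q)\le\tau_m+E_m$. Also $\ell\le E_m$ and $5/\varepsilon\le8^{1/\varepsilon}\le e^{3\varepsilon\Lambda}$. Hence
$$t\le\frac5\varepsilon e^{360\varepsilon\Lambda}(\tau_m+E_m)\le e^{363\varepsilon\Lambda}(\tau_m+E_m).$$
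In this case $\chi\ge1500\,\varepsilon\Lambda$, which completes the proof. ∎

**Proof of Theorem 2.** Let $t$ lie in epoch $m$. Applying Lemma 4 to $t$ and to the last individual of each earlier epoch gives
$$t\le\sum_{i=0}^me^{\chi(m+1-i)}E_i.\tag{6}$$
Put $\rho=R(t;\bar Z)/K$ and $\varphi(x)=\int_0^xe^{\chi s}ds$. By the definition of $R$, we have $t=K\bar Z\varphi(\rho)$. We claim that
$$2^mB\ge\varepsilon t/640\qquad\text{or}\qquad m+1\ge\rho/5.\tag{7}$$

Suppose first that $\chi\le1/2$. Then $\sum_ie^{\chi(m+1-i)}2^i\le10\cdot2^m$ and $\sum_ie^{\chi(m+1-i)}\le2\varphi(m+1)$. So (6) gives
$$t\le320\cdot2^mB/\varepsilon+2K\bar Z\varphi(m+1).$$
One of these two terms is at least $t/2$. If it is the first, (7) holds. If it is the second, then $\varphi(\rho)\le4\varphi(m+1)\le\varphi(4(m+1))$ by convexity, and (7) holds again.

Suppose next that $\chi>1/2$. Then $2\le e^{2\chi}$, and $E_i\le2^{i+1}K\bar Z$ because $B\le\bar Z$. So (6) gives $\varphi(\rho)\le2e^{3\chi(m+1)}$. Therefore
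$$e^{\chi\rho}=1+\chi\varphi(\rho)\le(1+2\chi)e^{3\chi(m+1)}\le e^{5\chi(m+1)},$$
which proves (7).

Finally, $m+1\ge\rho/5$ implies $2^m\ge\frac12\exp\big(c\varepsilon^2R(t;\bar Z)/\ln k\big)$. The theorem now follows from (7) and Lemma 3. ∎

## C Proofs of the lower bounds

Predictions are binary, and $\beta$ is a fair coin. Features are a deterministic function of time. Groups are equally likely, and gains are conditional means within each group.

To specify $P_t$, we give an *effect* $e_j\in[-1,1]$ for each group. Members of group $j$ have $I_t(\hat y)=\frac12+(\hat y-\frac12)e_j$, so
$$\Delta_{t,j}(\pi)=\big(\pi(X_t,1)-\tfrac12\big)e_j .$$

**A common reduction.** In both constructions, worlds are indexed by $\xi\in\{-1,1\}^J$. The signs are *released* one at a time, at fixed times, and $P_t$ depends only on signs already released.

Draw $\xi$ uniformly. Condition on all other randomness: the algorithm's coins, and the uniform variables used to draw individuals and predictions. Then $\pi_t$ and its gain vector are functions of the released signs. This remains true if the algorithm is told $P_t$ in advance.

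Define the *stopped* algorithm to switch permanently to $\beta$ at the first step whose chosen model would take some $G_j$ below $-B$. It too depends only on released signs, and it always satisfies $G_j\ge-B$. It agrees with the original algorithm with probability at least $1-\delta\ge3/4$.

It therefore suffices to prove each bound for the stopped algorithm with probability at least $3/4$. The original algorithm then obeys the bound with probability at least $1/2$ on average over $\xi$, and hence for some $\xi$.

### C.1 Proof of Proposition 1

Round $u=0,\dots,J-1$ has three phases, of lengths $2L$, $16L$ and $8L$, where $L=3^uZ$. It begins after $13(L-Z)$ individuals. Each phase has its own feature value, and $\xi_u$ is released after the first phase.

The effect vector is $(1,-1)$ in the first and third phases. In the second phase it is $(-\frac14,1)$ if $\xi_u=1$, and $(1,-\frac14)$ if $\xi_u=-1$.

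*An improving model exists.* Let $\pi_\xi$ predict $1$ with probability $\frac12+\frac{\xi_u}3$ in the first and third phases, and with probability $\frac56$ in the second. Let $\Pi$ consist of all the $\pi_\xi$.

In world $\xi$, during a round with $\xi_u=1$, the vector $3(G^{\pi_\xi}+Z\mathbf 1)$ moves linearly along
$$(3L,3L)\to(5L,L)\to(L,17L)\to(9L,9L).$$
If $\xi_u=-1$, the coordinates are swapped. These four points are reached by times $13L$, $15L$, $31L$ and $39L$. At each of them both coordinates are at least $3t/100$, and by linearity this also holds in between. Hence $G_j^{\pi_\xi}(t)\ge t/100-Z$ for all $t$.

*No fair algorithm keeps up.* Let $x_j=B+G_j\ge0$ for the stopped algorithm. The first and third phases preserve $x_1+x_2$. The second phase preserves $4x_1+x_2$ if $\xi_u=1$, and $x_1+4x_2$ if $\xi_u=-1$. In each case the preserved quantity is an upper bound on $x_1+x_2$ at the end of the phase.

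The sign $\xi_u$ is independent of $(x_1,x_2)$ at the start of the second phase. Each round therefore multiplies $\mathbf E[x_1+x_2]$ by at most $5/2$. By Markov's inequality, with probability at least $3/4$,
$$\min_jG_j(n)\le\frac{x_1+x_2}2\le4B\Big(\frac52\Big)^J\le4B(n/Z)^{0.84}.$$
The last step uses $3^J\le n/Z$ and $\log_3(5/2)<0.84$.

For the version with accuracy, give everyone the effect $e_1$ and set $\Pr(Y_t=1)=(1+e_2)/2$. The DI gain and the accuracy gain are then the same two numbers as above. ∎

### C.2 Proof of Theorem 3

Write $R=R(n;Z)$. Suppose first that $2\varepsilon n$ is the smaller term of the minimum. Use one stationary world in which every effect is $4\varepsilon$, and one model, which predicts $1$ with probability $3/4$. This model gains $\varepsilon$ per step, and no model gains more than $2\varepsilon$.

From now on, assume that the exponential term is the smaller one. Then $R\le\varepsilon^{-2}\ln k\,\ln(2+n/B)$.

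**Construction.** Let $q=\lfloor\log_2k\rfloor$, and index the groups by $\sigma\in\{-1,1\}^q$. Any remaining objectives are duplicates. Let
$$h=\frac1{2\lfloor1/(128\varepsilon)\rfloor}\in[64\varepsilon,128\varepsilon],$$
so that $1/2$ is a multiple of $h$. Define rounds by
$$t_1=0,\qquad L_u=\lfloor Z+\hat zt_u\rfloor,\qquad t_{u+1}=t_u+2L_u .$$
Let $J$ be the number of rounds with $t_u<n$. The last round is cut off at $n$.

Since $2L_u\ge Z+\hat zt_u$, each complete round contributes at least $1/(1+\hat z)\ge1/2$ to the integral defining $R$. Thus $J\le2R+1$.

The world maintains a vector $a\in[-\frac12,\frac12]^q$, initially zero. In round $u$, let $i$ be the first coordinate with $|a_i|<\frac12$ at the start of the round. Throughout the round, group $\sigma$ has effect $(\sigma_i-a_i)/4$, computed from the current value of $a_i$. The round has four steps.

1. $L_u$ individuals arrive with feature $(u,1)$.
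2. The sign $\xi_u$ is released, and $a_i$ moves to $a_i+h\xi_u$.
3. $L_u$ individuals arrive with feature $(u,2)$.
4. If every coordinate of $a$ is now $\pm\frac12$, then $a$ is *reset* to zero.

Let $\pi_\xi$ predict $1$ with probability $\frac12+\frac{\xi_u}4$ on $(u,1)$ and $\frac12-\frac{\xi_u}4$ on $(u,2)$. Let $\Pi$ consist of all the $\pi_\xi$. Then $\log_2N=J$ and $\kappa\le4k$, as claimed.

**An improving model exists.** In world $\xi$, a complete round gives every group the gain
$$\frac{L_u\xi_u}{16}\big[(\sigma_i-a_i)-(\sigma_i-a_i-h\xi_u)\big]=\frac{L_uh}{16}\ge2\varepsilon(t_{u+1}-t_u)$$
under $\pi_\xi$, where $a_i$ denotes the value before the move.

Fix a group and put $\Gamma(t)=G^{\pi_\xi}_\sigma(t)-\varepsilon t$. Then $\Gamma(t_{u+1})-\Gamma(t_u)\ge\varepsilon(t_{u+1}-t_u)$. One step changes $\Gamma$ by at most $\frac3{32}+\varepsilon<\frac14$, so $|\Gamma(t)-\Gamma(t_u)|\le L_u/2$ during round $u$.

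Let $s\le t$ lie in rounds $u'\le u$. Since $\hat z\le\varepsilon$,
$$\Gamma(t)-\Gamma(s)\ \ge\ \varepsilon(t_u-t_{u'})-Z-\frac{\hat z}2(t_u+t_{u'})\ \ge\ -Z-\hat zt_{u'}\ \ge\ -Z-zs .$$
So $\pi_\xi$ is $(\varepsilon,z,Z)$-improving.

**No fair algorithm keeps up.** For the stopped algorithm, each step adds $x'(\sigma_i-a_i)$ to $G_\sigma$, where $x'$ does not depend on $\sigma$. We can therefore write
$$B+G_\sigma=x_0+\sum_{i=1}^qx_i\sigma_i,$$
where a step adds $x'$ to $x_i$ and $-x'a_i$ to $x_0$. This expression is nonnegative for every $\sigma$, so $x_0\ge\sum_{i\ge1}|x_i|$.

Define $M=x_0+\sum_{i\ge1}x_ia_i$. Since $|a_i|\le\frac12$,
$$M\ge x_0/2\ge0\qquad\text{and}\qquad M\ge x_0-\sum_{i\ge1}|x_i|=B+\min_\sigma G_\sigma .$$
Initially $M=B$, and it evolves as follows.

- Serving an individual leaves $M$ unchanged.
- Releasing $\xi_u$ adds $x_ih\xi_u$, which has conditional mean zero.
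- A reset changes $M$ to $x_0\le2M$.

Let $\nu$ count the resets so far. Then $2^{-\nu}M$ is a nonnegative supermartingale.

Resets are rare. The quantity $\|a\|_2^2+\nu q/4$ is unchanged by a reset and grows by $h^2$ in expectation at each release. Hence $\mathbf E[\nu]\le4Jh^2/q$ at time $n$.

By two applications of Markov's inequality, with probability at least $3/4$ we have both $M\le8B\cdot2^\nu$ and
$$\nu\le\frac{32Jh^2}q\le8+\frac{2^{20}\varepsilon^2R}q .$$
The last step uses $J\le2R+1$, $h\le\frac12$ and $h\le128\varepsilon$. Since $q\ge\frac12\log_2k$, on this event
$$\min_\sigma G_\sigma(n)\le M\le2^{11}B\exp\Big(\frac{2^{20}\varepsilon^2R}{\ln k}\Big).$$
This proves Theorem 3. ∎

## D Proof of Theorem 4

Apply the maximal Azuma–Hoeffding inequality to each objective. With probability at least $1-\delta$, every partial sum of $\widehat\Delta_{t,j}(\pi^\circ)-\Delta_{t,j}(\pi^\circ)$ over the second stage has absolute value at most $H$, for all $j$. Work on the intersection of this event with $\mathcal E$.

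*Fairness.* By Lemma 3, the first stage respects the budget and ends with $G_j\ge2H+d$. Suppose $\pi^\circ$ is deployed at time $t$. Then the second-stage estimates through time $t-d$ sum to at least $-H$, so the true gains through that time sum to at least $-2H$. The remaining steps, of which there are at most $d$, lose at most $d$. Hence $G_j(t)\ge0$. The third stage leaves every $G_j$ unchanged.

*Accuracy.* If $\pi^\circ$ has nonnegative gains, its estimates never sum to less than $-H$, so the third stage never begins.

In a stationary world, a model with gain at least $\varepsilon$ on every objective is $(\varepsilon,0,0)$-improving. We may therefore apply (6) with $\chi=0$ and $\bar Z=B+\ell(1+\ln N)$. It shows that at most $32\cdot2^mB/\varepsilon+mK\bar Z$ individuals precede epoch $m$.

The first $m$ with $(2^m-2)B\ge2H+d$ satisfies $2^mB\le4H+2d+4B$. Since $d+B\le\bar Z$, the stated bound follows. ∎
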